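# What Term Partitions and Minimal Generalizations Determine about a Clause

Claude

*Autonomous unpublished manuscript*

**Abstract** Regard a clause as a sequence of literals. Its generalizations by substitution form a finite lattice, the lattice of its term partitions. Minimal generalizations give the edges of its covering graph. We determine what the unlabelled lattice, and even the unlabelled undirected graph, reveal about the clause. For two ground clauses, the lattices or the graphs are isomorphic exactly when the subterm graphs are. Every clause can be put in a normal form with the same lattice. For normal clauses, every lattice isomorphism comes from a unique isomorphism of subterm graphs, and the undirected graph determines the subterm graph up to reversing certain components shaped like paths or cycles.

## 1 Introduction

Different clauses can have the same space of generalizations. For example, P(a,a) and P(x,x,x) each have five generalizations, counting the clause itself, and these are ordered in the same way. The clauses P(f(a,b)) and P(g(x),h(x)) also have five each. Their posets are dual, so they look alike once we forget the direction of each minimal generalization.

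Nienhuys-Cheng [8] constructs the poset L(C) of generalizations of C from the term occurrences of C and describes its covering relation. We ask the converse: how much of C can be recovered from the abstract poset L(C), or from its undirected covering graph Γ(C)? The answer uses the subterm graph of C, in which equal subterms are shared, and symbols and argument order are forgotten.

- One operation, which trades a variable for a constant, changes the subterm graph but not the poset. It leads to a normal form (theorems 2, 3).
- For normal clauses, poset isomorphisms correspond one to one with isomorphisms of subterm graphs (theorem 6).
- For normal clauses, we list all cases in which a graph isomorphism fails to preserve the order (theorem 7). This decides when Γ(C) ≅ Γ(D) (theorem 8).

The lattice of atoms is due to Plotkin [10] and Reynolds [11], and spaces bounded by a given clause are studied further in [12]. Ježek [7] studies the set of all terms under a different order, which also allows passing to subterms. We know of no earlier classification of the posets L(C). For C = P(x,…,x), theorem 6 is Ore's theorem on partition lattices [9], which we use.

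Birkhoff [1, Problem 8] asked which lattices are determined by their graphs. For distributive [6] and modular [4] lattices, isomorphic graphs arise only by dualizing a direct factor. There are extensions to certain graded lattices [2], and to general lattices under conditions on the isomorphism [5]. They do not settle our question. The lattice of P(f(x),f(x)) is not graded, and it has a graph automorphism that does not come from dualizing a factor. Our tools in section 3 are adapted from hyperplanes and osculation in cube complexes [3].

Apart from Ore's theorem and the facts quoted in theorem 1, the article is self contained.

## 2 Term partitions and normal clauses

As in [8], a clause is a finite sequence of literals, and D ≥ C means that Dθ = C, literal by literal, for some substitution θ. Generalizations are taken up to renaming of variables. We do not treat θ-subsumption between sets of literals. A constant is a function symbol with no arguments.

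### 2.1 Term occurrences and subterm graphs

The term occurrences of C form a tree once we add a *root* whose children are the arguments of all literals. We say p *contains* q if q lies in the subtree at p. Two occurrences are *disjoint* if neither contains the other. Let O_t be the set of occurrences of t, and let n_t = |O_t|. The term t is *single* if n_t = 1, *double* if n_t = 2, and *repeated* if n_t ≥ 2. For B ⊆ O_t, let B·i be the set of i-th arguments of the members of B.

**Definition.** The nodes of the *subterm graph* G(C) are the root and the distinct terms of C. There is an arc from f(t₁,…,t_k) to t_i for every i, and an arc from the root for every argument of every literal. Parallel arcs are allowed. An isomorphism is a bijection on nodes and arcs that preserves incidence, direction, the root and the set of variables.

Occurrences correspond to the nonempty directed paths from the root. So an isomorphism of subterm graphs induces a bijection of occurrences.

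### 2.2 Term partitions

A *term partition* Π on C consists of a set dom(Π) of pairwise disjoint occurrences, which together contain all variable occurrences, and a partition of this set into *blocks*. Each block consists of occurrences of one term. Replacing each block by its own variable gives a generalization of C.

An occurrence is *open* in Π if no member of dom(Π) contains it. The root is always open. Thus dom(Π) consists of the non-open occurrences with an open parent.

**Theorem 1** ([8], theorems 4, 5, 10, 11 and corollary 3; see also [10], [11]). The term partitions on C form a lattice L(C), isomorphic to the poset of generalizations of C. In it, Π covers Ω iff Ω arises from Π by one of the following steps:

- a *merge*: two blocks of the same term are replaced by their union;
- an *opening*: a block B of a term f(t₁,…,t_k), k ≥ 0, is replaced by the blocks B·1,…,B·k.

The inverse steps are called *splits* and *closings*. An isomorphism G(C) → G(D) respects all steps, so it induces an isomorphism L(C) → L(D).

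Suppose we are given blocks whose members are pairwise disjoint. Their *completion* is the term partition that has these blocks, has exactly the proper ancestors of their members open, and has singletons as its other blocks. We use completions to see that prescribed blocks can occur together.

Delete the root from G(C) and ignore directions. Each connected piece gives a *component* of C, a clause made of the arguments of literals that lie in that piece. We call C *connected* if it has exactly one component. The lattice L(C) is the product of the lattices of the components, and Γ(C) is the Cartesian product of their graphs.

### 2.3 Anchors

**Definition.** An occurrence o of a variable x is an *anchor* if its parent, possibly the root, contains every occurrence of x.

For example, the first x in P(h(x,g(x),k(x))) is an anchor. The next theorem turns this clause into P(h′(g(a),k(a))).

**Theorem 2.** Let o be an anchor of x with parent r. Form C′ by deleting the argument o, giving a new name to the symbol that loses this argument, and replacing the other occurrences of x by a new constant a. Then L(C) ≅ L(C′).

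**Proof.** An occurrence containing r belongs to a single term, since a second copy would also contain x. Hence the occurrences of C′ are those of C except o, and two of them carry equal terms in C′ iff they do in C.

If r is not open in Π, then Π is also a term partition on C′. If r is open, then o lies in a block, and we delete that block. This is a bijection L(C) → L(C′). To invert it when r is open, add the block consisting of o and the open occurrences of a. Merging a block with the block of o corresponds to opening that block of a's. Every other step corresponds to the same step on C′. ∎

**Definition.** A clause is *normal* if:

1) every constant is single and every variable is repeated;
2) whenever o is an anchor of x, every occurrence containing all of O_x − {o} also contains o.

By 2), a double variable in a normal clause has no anchor. Its two parents are therefore disjoint occurrences.

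**Theorem 3.** For every clause C we can construct in polynomial time a normal clause N(C) with L(N(C)) ≅ L(C). If C has no anchors, then G(N(C)) determines G(C). If C is ground, then N(C) has no double variable.

**Proof.** First apply theorem 2 until no anchor remains. Each application removes a variable. No single variable remains, because its occurrence would be an anchor.

Next, for each repeated constant a, let r be the deepest node of the tree containing O_a. Apply theorem 2 backwards: replace a by a new variable x and give r an extra argument o* carrying x. Then n_x ≥ 3, and every anchor of x has parent r. A node containing O_x − {o*} contains r by the choice of r. A node containing o* and another occurrence of x also contains r. So x satisfies 2), and the other variables are unaffected.

If C has no anchors, only the second stage takes place. We recover G(C) by taking each variable with an anchor, deleting one arc to it from the anchor's parent, and making it a constant. The last assertion follows from n_x ≥ 3. ∎

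## 3 Classes of minimal generalizations

In this section all clauses are normal. Give an edge of Γ(C) the label M_t if it merges blocks of t, and the label E_B if it opens B. We write E_p and E_pq when B = {p} and B = {p,q}. By taking completions, we see that M_t occurs for every repeated t, and E_B occurs for every nonempty set B of occurrences of a non-variable term.

### 3.1 Squares

**Definition.** A *square* is a cycle of length four. The *classes* of edges are those of the least equivalence relation that identifies opposite edges of every square.

**Theorem 4.** Two edges are in the same class iff they have the same label. A graph isomorphism Γ(C) → Γ(D) maps classes to classes, and it preserves the direction of all edges in a class or reverses all of them.

**Proof.** A covering edge cannot join the ends of a longer chain, and two elements of a lattice have at most one common upper cover. So a square consists of an element Π, two of its lower covers, and their unique common lower cover. There are three possibilities for two steps down from Π.

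(a) They use no common block. Then they commute and span a square whose opposite edges have equal labels.

(b) They are merges with a common block. Merging all three blocks completes a square with one label.

(c) One merges A and B, and the other opens A. The term is repeated, so it is not a constant. A common lower cover would have A open. It would thus arise from the merged partition by opening A∪B, and would have the block (A∪B)·1. From the other side it would arise by opening B, and would have the block A·1. So there is no square.

Hence equivalent edges have equal labels.

Conversely, take an edge with upper end Π, and let S be the union of the blocks it uses. If another block is not a singleton, split it. Otherwise, if some open occurrence contains no member of S, close a deepest one. Each operation moves the edge upward across a square of type (a). At the end, Π is the completion of the blocks used. So the edges labelled E_B form one class, and the class [A,B] of a merge depends only on the merged blocks A and B. Squares of type (b) give [A,B] = [A,B∪B′]. Hence [A,B] = [{p},{q}] for all p ∈ A and q ∈ B, and [{p},{q}] = [{p},{q′}]. So the edges labelled M_t form one class.

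Opposite edges of a square point the same way in both graphs. This gives the last assertion. ∎

We speak of *merge classes* and *opening classes*. Two classes *cross* if they appear on a common square. A class is *thick* if two of its edges share a vertex, and *thin* otherwise. The thick classes are exactly the M_t with n_t ≥ 3.

The edges of M_t form disjoint covering graphs of partition lattices, the largest on n_t points. So an isomorphism that maps M_t to M_s forces n_t = n_s.

### 3.2 Corners

**Definition.** A class K has two *ends*, K↓ and K↑. At a vertex, an edge of K represents K↓ if it leads down and K↑ if it leads up. Ends of two different classes *meet* if they are represented at some vertex by two edges that lie on no common square. We then also say that the classes meet. Let H(C) be the graph of this relation on classes.

Graph isomorphisms map ends to ends and preserve meeting.

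**Theorem 5.** Let t = f(t₁,…,t_k), let ∅ ≠ B ⊆ O_t, and let s be a repeated argument of t. As t, B and s vary, the following are all the meetings.

1) E_B↓ meets M_t↓ iff B ≠ O_t, and it meets M_t↑ iff |B| ≥ 2.
2) E_B↑ meets E_{B·i}↓ whenever t_i is not a variable.
3) E_B↑ meets M_s↑ iff |B| ≥ 2. It meets M_s↓ iff s is an argument of t more than once, or some occurrence of s lies in no member of B. The latter holds whenever B ≠ O_t.

**Proof.** Take two steps at Π, upward or downward, with different labels. If they use no common block of Π, they commute and lie on a square. Conversely, a square with two labels has type (a), and at each of its vertices the two steps use no common block. So we must list the pairs of steps that share a block.

A block A of a term u can be used by a merge or split in M_u, by the opening of A, and by the closing of the unique B, if any, with A = B·i. Pairing these gives 1), 2) and 3). A split requires |A| ≥ 2. A merge requires another block of u. In 1), this can be any other occurrence of t. In 3), it must be another B·j or lie outside the members of B. Completions show that all these cases occur. ∎

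**Remark.** Two merge classes never meet. If t is repeated, each E_B↓ meets M_t and no other merge class, and each E_B↑ meets exactly the merge classes of the arguments of t.

**Corollary 1.** The components of H(C) correspond to the components of C. Every isomorphism Γ(C) → Γ(D) is a product of isomorphisms between the graphs of matched components.

**Proof.** Every term has a class, and the classes of one term are connected by 1). By 2), a term is connected to its non-variable arguments. Suppose a variable x is an argument of the occurrence p. If E_p does not meet M_x, then another occurrence of x has a parent q strictly inside p. Now E_q meets M_x by 3), and it is connected to E_p by 2). No meeting joins different components of C. This proves the first assertion.

It follows that an isomorphism maps the edges of each factor onto the edges of one factor. Two vertices have the same j-th coordinate iff some path joins them without using the j-th factor. So the isomorphism acts coordinatewise. ∎

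## 4 Isomorphisms

### 4.1 Isomorphisms of posets

**Theorem 6.** If C and D are normal, every order isomorphism φ: L(C) → L(D) is induced by a unique isomorphism G(C) → G(D).

**Proof.** We construct a bijection σ of occurrences.

(1) *Merges go to merges.* Thick classes are merge classes. We claim that a thin class K is a merge class iff K↓ meets two thin classes that cross. For K = M_s with s double, take the opening classes of the two occurrences of s, or of their parents if s is a variable. For K = E_B with B ⊆ O_t, the end K↓ meets at most M_t and one class E_A, where B = A·i. If M_t is thin, then t is double. The top of a square with labels M_t and E_A would then have both O_t and A in its domain, which is impossible. This proves the claim. Write φ(M_t) = M_{t*}.

(2) *Non-variable occurrences.* We have |B| = 1 iff E_B↓ meets no ↑ end of a merge class. So φ(E_p) = E_{σp} defines a bijection σ of the non-variable occurrences. By theorem 5.2 it preserves parents. By theorem 5.1 it preserves equality of terms, and x* is a variable iff x is.

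An occurrence p is open in Π iff Π is at or below the lower end of an edge in E_p. Indeed, downward steps keep p open. Conversely, we can go upward from Π by splitting all blocks and then closing occurrences one at a time. Hence p is open in Π iff σp is open in φΠ. It follows that φ(E_B) = E_{σB}.

(3) *Variable occurrences.* Let L₀(C) consist of the term partitions in which every non-variable occurrence is open. It is the product of the partition lattices of the sets O_x. The map φ sends L₀(C) onto L₀(D), and it acts coordinatewise as in corollary 1.

By Ore's theorem [9], every isomorphism between the partition lattices of two n-element sets is induced by a bijection of the sets. For n ≥ 3 this bijection is unique. This defines σ: O_x → O_{x*} when n_x ≥ 3.

If n_x = 2, the parents of the occurrences of x are exactly the r for which E_r↑ meets M_x↓. So σ maps them to the parents for x*, and we define σ on O_x accordingly. Now φ and σ agree on L₀(C).

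(4) *Parents are preserved also when n_x ≥ 3.* For a non-variable occurrence p, let V_p be the set of occurrences of x outside p. Define V_{σp} likewise for x*. It suffices to show σV_p = V_{σp}.

Let Π_p have only singleton blocks, and let its open occurrences be the non-variable occurrences not contained in p. It admits no split, so φΠ_p = Π_{σp}. From Π_p, perform one merge in M_x and then openings until L₀(C) is reached. The possible results are exactly the partitions whose only non-singleton block is a pair from V_p. So σ maps the pairs in V_p onto the pairs in V_{σp}. This proves the equality if either set has at least two elements.

Otherwise, suppose V_p = {o}. By normality o is not an anchor, so its parent r is disjoint from p. Then V_r = O_x − {o} has at least two elements, and therefore σr contains σo. Since σr and σp are disjoint, V_{σp} = {σo}. The case |V_{σp}| = 1 is symmetric. In the remaining case both sets are empty.

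(5) *φΠ = σΠ for every Π.* A set B of occurrences of a non-variable term is a block iff an edge of E_B leads down from Π. So these blocks correspond under σ. Now perform openings from Π until some Π₀ ∈ L₀(C) is reached. The image path consists of openings and leads from φΠ to σΠ₀. The variable blocks of Π are those blocks of Π₀ whose members have parents open in Π, and likewise for φΠ. So they correspond too.

Apply this to an edge that opens O_t. It shows that σ maps each O_t·i to a set (σO_t)·j. Hence σ defines a bijection on the arcs of the subterm graphs, and the resulting isomorphism induces σ.

Finally, steps (2) and (3) left no choice for a parent-preserving σ that induces φ. This proves uniqueness. ∎

### 4.2 Graph isomorphisms that do not preserve the order

**Exception of the first kind**

Let Q be the directed Hasse diagram of a finite poset, and suppose its underlying graph is a path or a cycle. Make the nodes of in-degree two into variables. Give the other nodes distinct function symbols, with their out-neighbours as arguments. Let F(Q) be the atom whose arguments are the sources. We call it a *fence clause*. It is normal.

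A term partition on F(Q) is determined by its open terms and its merged variables. These can form any set of nodes closed under predecessors, and a downward step adds one node. Let Q^op be Q with its arcs reversed. Taking complements gives an order-reversing bijection L(F(Q)) → L(F(Q^op)). The clauses P(f(a,b)) and P(g(x),h(x)) are such a pair.

**Exception of the second kind**

The lattices of P(x,x,x) and P(f(x,y),f(x,y)) are self-dual. The first has three elements between top and bottom. The second has eight elements. It consists of two squares, one above the other with a common vertex, and a further element P(u,u) adjacent to both top and bottom. Its only vertices of degree three are the top and bottom. By inspection, each of its graph automorphisms preserves or reverses the order.

**Exception of the third kind**

Let U(n,k) = P(fᵏ(x),…,fᵏ(x)), with n ≥ 2 arguments and k ≥ 1. A term partition is a partition of {1,…,n} in which each block has a depth d ∈ {0,…,k}. An edge either merges two blocks of equal depth or changes one depth by one. So d ↦ k−d is a graph automorphism. It preserves the direction of merges and reverses that of openings.

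### 4.3 There are no other exceptions

In the next two theorems we identify clauses with isomorphic subterm graphs.

**Theorem 7.** Let C and D be connected normal clauses, and let φ: Γ(C) → Γ(D) be a graph isomorphism that does not preserve the order. Then one of the following holds.

1) C = F(Q), D = F(Q^op), and φ reverses the order.
2) C = D is P(x,x,x) or P(f(x,y),f(x,y)), and φ reverses the order.
3) C = D = U(n,k), and φ preserves the direction of merges and reverses that of openings.

**Proof.** Call a double term s *tied* if it is an argument of a repeated term u. Then u is double and O_s = O_u·i for one i. Otherwise call s *free*.

Let t = f(t₁,…,t_k) be repeated, so that k ≥ 1, and let A and B be two blocks of t in some term partition. We may merge them and open the union. We may instead open both and then merge A·i with B·i for each i. The results agree. This gives a cycle Z(t;A,B) with labels

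M_t, E_{A∪B}, E_A, E_B, M_{t₁}, …, M_{t_k}.

For double t we call it Z(t).

Call a set of edges *even* if every closed walk uses it an even number of times. The edges along which a property of vertices changes form an even set. We use two properties.

- "p is open" changes exactly along the classes E_B with p ∈ B.
- For double s, "O_s is a block" changes exactly along M_s, along E_{O_s} if s is not a variable, and along E_{O_u} if s is tied to u.

(1) *Sorting the thin classes.* Call a thin class *separating* if it is even. The opening class of a single term and the merge class of a free double variable are separating, by the two properties. Every other thin class appears exactly once on some Z(t;A,B), so it is not separating.

Among those other thin classes, the E_B with B ⊆ O_t and n_t ≥ 3 are exactly the ones with both ends meeting thick classes. Call the remaining ones *light*. They are the classes of the double non-variable terms and the merge classes of the tied variables. All these distinctions are preserved by φ.

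(2) *On non-separating classes, φ sends merges to merges and openings to openings, unless case 2) holds.* Only the light classes need attention. Two of them are *twins* if their union is even. For a double non-variable term t with O_t = {p,q}, let S_t consist of

- E_p, E_q and E_pq;
- M_t, if t is free;
- M_x for each double variable x that is an argument of t.

By the two properties, the members of S_t are twins. They appear once on Z(t) and on no other Z(t′). The remaining light classes are the M_t with t a non-variable term tied to some u. Such a class appears once on Z(t), once on Z(u), and on no other Z(t′). So it has no light twin, and we call it *lone*. Members of different sets S_t are not twins either. Thus φ maps lone classes to lone classes, and each S_t onto some S_{t′}.

Suppose t is tied or has an argument that is not a double variable. Then the members of S_t that meet a thick or lone class are exactly its three opening classes. For any other t, no member of S_t meets such a class. So in the former case φ maps openings to openings and merges to merges on S_t.

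Otherwise t = f(x₁,…,x_k) is free and the x_i are distinct double variables, and t′ has the same form. On S_t, the graph H(C) is complete bipartite between 3 opening classes and k+1 merge classes. So our claim can fail only if k = 2 and φ exchanges the two sides. Assume it does.

If the parent r of p is not the root, then E_p meets the separating class E_r. Of the merge classes in S_{t′}, only M_{t′} can meet a separating class, so φ(E_p) = M_{t′}. But E_p crosses E_q, whereas M_{t′} crosses neither of the other merge classes in S_{t′}. This is a contradiction. So p, and likewise q, is a child of the root. By connectedness C = P(f(x,y),f(x,y)). The same holds for D by symmetry, and we are in case 2).

From now on, write φ(M_s) = M_{s*} for non-separating M_s. Recall that n_s = n_{s*}.

(3) *Non-separating merge classes keep their direction, unless case 2) holds.* Let t be a non-variable term that equals s or has s as an argument, and put m = n_t. By theorem 5, M_s↓ meets at least 2ᵐ−2 opening classes of t, while M_s↑ meets exactly 2ᵐ−m−1. The first number is larger when m ≥ 2, and the second is zero when m = 1. So M_s↓ meets more classes than M_s↑, unless M_s meets no class at all. This identifies its direction.

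If M_s meets no class, corollary 1 gives C = P(x,…,x) with n ≥ 3 arguments, and D is the same. The top has n(n−1)/2 neighbours and the bottom has 2ⁿ⁻¹−1. So a reversal requires n = 3, which is case 2).

(4) *Non-separating opening classes keep their direction, unless case 3) holds.* Suppose an opening class of a repeated term t is reversed, and its image belongs to t′. By the remark after theorem 5, every argument s of t satisfies s* = t′, and t* is an argument of t′. So t = f(s,…,s), say with j arguments, and

j·n_t ≤ n_s = n_{s*} ≤ n_{t*} = n_t.

Thus t = f(s), and s occurs only as the argument of t. If another opening class of t kept its direction, s* would be an argument of t*. This is impossible, since t* is an argument of s*. So all opening classes of t are reversed, and we call t *reversed*.

Two opening classes always meet with opposite arrows. Hence s is a variable or is reversed, and every repeated term with argument t is reversed.

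No single term has t as an argument. Otherwise a separating class would meet E_p↓ for some p ∈ O_t. Its image would meet the ↑ end of an opening class of a repeated term. By theorem 5, such an end meets only non-separating classes.

By connectedness, all non-variable terms of C are reversed. They form a unary chain in which each argument occurs only inside its parent term. So C = U(n,k). The same argument applies to D. The numbers n and k agree, because there are k+1 merge classes and each belongs to a term with n occurrences. This is case 3).

(5) *Separating classes.* We may now assume that all non-separating classes keep their direction. By theorem 5, every meeting that involves a separating class has opposite arrows, in C and in D. So a separating class is reversed iff each of its neighbours in H(C) is. Some class is reversed and H(C) is connected. Therefore all classes are separating and all are reversed.

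Now every non-variable term is single and every variable is double, so each term has exactly one class. Draw an arc K → K′ when K↑ meets K′↓. By theorem 5, this gives the graph Q obtained from G(C) by deleting the root. For D it gives Q^op.

In both Q and Q^op, in-degrees are at most two, and a node of in-degree two is a variable and hence a sink. So every node of Q has total degree at most two, and Q is a path or a cycle. It is a Hasse diagram because the two parents of each variable are disjoint. Thus C = F(Q) and D = F(Q^op). ∎

**Theorem 8.** Let C and D be arbitrary clauses.

1) L(C) ≅ L(D) iff G(N(C)) ≅ G(N(D)).
2) Γ(C) ≅ Γ(D) iff the components of N(C) and N(D) can be matched so that each pair is equal or has the form F(Q), F(Q^op).
3) L(C) is dual to L(D) iff those components can be matched so that each pair has the form F(Q), F(Q^op), or consists of two copies of P(x,x,x), or of two copies of P(f(x,y),f(x,y)).

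**Proof.** By theorem 3 we may assume that C and D are normal. Then 1) follows from theorem 6. The conditions in 2) and 3) are sufficient by section 4.2. For necessity, factor the isomorphism by corollary 1 and apply theorem 6 or 7 to each factor. In 3), every factor reverses the order, so only cases 1) and 2) of theorem 7 can occur. ∎

**Corollary 2.** For ground clauses C and D, the conditions Γ(C) ≅ Γ(D), L(C) ≅ L(D) and G(C) ≅ G(D) are equivalent.

**Proof.** We need only derive the last condition from the first. By theorem 3, N(C) and N(D) have no double variables. If neither F(Q) nor F(Q^op) has a variable, then Q is a directed path, so Q ≅ Q^op. Theorem 8 therefore gives G(N(C)) ≅ G(N(D)), and theorem 3 gives G(C) ≅ G(D). ∎

## 5 Application

In the absorption procedure discussed in [8], a learner searches the term partitions on a clause C ∨ ~C₁θ₁. Theorem 8 tells when two such search spaces have the same shape, and theorem 6 gives all their order symmetries. The same applies to a search between two bounds. If C′θ = C and C′ has the variables x₁,…,x_m, then C′τ ↦ P(x₁τ,…,x_mτ) identifies the interval from C to C′ with L(P(x₁θ,…,x_mθ)).

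These spaces can be exponentially larger than the clauses, but they can be compared without being built.

**Corollary 3.** Given clauses C and D, deciding L(C) ≅ L(D) and deciding Γ(C) ≅ Γ(D) are both equivalent to graph isomorphism under polynomial-time Turing reductions. This holds even with one unary predicate and one binary function symbol.

**Proof.** By theorems 3 and 8, both problems reduce to polynomially many isomorphism tests on subterm graphs of polynomial size.

Conversely, it suffices to consider simple graphs X of minimum degree at least three, since we can add four vertices adjacent to every other vertex. Let C_X have one literal P(f(x_u,x_v)) for each edge uv, in either orientation. This clause is normal and has no fence component. Its subterm graph without the root is the incidence graph of X, directed from edges to vertices. By theorem 8, X ≅ Y iff L(C_X) ≅ L(C_Y) iff Γ(C_X) ≅ Γ(C_Y). ∎
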